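\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\kR}{\mathfrak{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\hmu}{\hat{\bm{\mu}}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ropt}{r_{\mathrm{opt}}}
\newcommand{\rplug}{r_{\mathrm{plug}}}
\newcommand{\TV}{\mathrm{TV}}
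\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sample Means Are Good Enough for Every Preference\\ in Multi-Objective Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-objective bandits, actions have vector outcomes and are ranked by a preference function $f$ of their means. How well must these means be estimated, and how much is lost when $f$ is known only to a user? We answer both questions for each individual function $f$ on $\R^d$, when the noise distribution is unknown and bounded in an arbitrary norm. We show that applying $f$ to the mean of $n$ observations is minimax optimal up to a factor of order $\ln^2 n$, and that this order is sharp. The factor does not depend on $f$, on the norm or on the dimension, and no continuity, convexity or symmetry is assumed. We deduce that the minimax regret with $N$ actions and $T$ episodes is, up to logarithms, $T$ times the error of this plug-in estimate on about $T/N$ observations. An algorithm that treats the user as a black box attains it, given one tuning number. For monotone preferences, the same optimality holds with plain choices as feedback and the preference radius as the loss. Finally, we obtain that estimating any integral probability metric is as hard, up to $\ln^2 n$, as estimating a distribution in that metric.
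\end{abstract}

\section{Introduction}

Choosing a treatment, a design or a policy usually means weighing several noisy criteria against each other. The trade-off belongs to a user, who can pick a favorite from a list but can rarely write down a formula. Durand and Gagn\'e~\cite{DG} model this situation as a bandit problem in which an action with mean outcome $\bmu\in\R^d$ is worth $f(\bmu)$. They ask how accurate the estimates shown to the user must be for her choice to be right. Their preference radius gives a sufficient condition: every estimate should lie in a small ball around its mean. From it they derive regret bounds for three families of preference functions.

A sufficient condition may be far from necessary. In high dimension, $f(\bmu)$ can often be learned long before $\bmu$. An agent who knows $f$ can also correct the bias of $f(\hmu)$, where $\hmu$ is the sample mean. With standard Gaussian noise and $f$ the Euclidean norm, this reduces the error by a factor of order $d^{1/4}$~\cite{CCT}. One might therefore expect each preference function to need its own estimator, and a black-box user to cost a power of the dimension.

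We show that this does not happen when all that is known about the noise is a bound on its norm. For every $f$, every norm and every sample size $n$, the worst-case error of $f(\hmu)$ is at most $C\ln^2(2n)$ times that of the best estimator designed for $f$. Here $C$ is an absolute constant, and the exponent $2$ is the best possible. We introduce the \emph{preference resolution} to measure what no method can distinguish, and we show that it determines the minimax regret of every preference function up to a factor $\ln^2T$. The main difficulty is a lower bound for a function about which nothing is assumed. We obtain it by removing the sampling noise from $\hmu$ in $O(\ln^2n)$ steps, none of which can be detected from $n$ observations.

\section{Multi-Objective Bandits}

Fix a norm $\|\cdot\|$ on $\R^d$, with closed balls $B(\bx,r)$, a convex \emph{objective space} $\cX\subseteq\R^d$, and a Borel \emph{preference function} $f:\R^d\to\R$.\footnote{For a vector $\bx$ and a scalar $s$, $\bx+s$ adds $s$ to each coordinate. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.} The distribution of an outcome $\bz$ with mean $\bmu$ is \emph{admissible} if
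\[
\bmu\in\cX\qquad\text{and}\qquad\|\bz-\bmu\|\le1\ \text{ almost surely}.
\]
The noise level is absorbed in the norm. For instance, $\ell_\infty$ covers Bernoulli objectives with any correlations, and a multiple of $\ell_1$ covers categorical outcomes. An admissible distribution is \emph{interior} if $B(\bmu,2)\subseteq\cX$. The main case is $\cX=\R^d$, where the two notions coincide. We allow other sets $\cX$ to show that the results are local.

An instance assigns an admissible distribution with mean $\bmu_a$ to each action $a\in\cA$, where $|\cA|=N\ge2$. The agent starts with one observation of each action, as otherwise the first plays could have unbounded cost. On each episode $t=1,\dots,T$, where $T\ge N$, it plays an action $a(t)$ and observes an independent outcome of that action. Let $\star$ maximize $f(\bmu_a)$ and let $\Delta_a=f(\bmu_\star)-f(\bmu_a)$. The regret and the minimax regret are
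\[
\kR(T)=\E\sum_{t=1}^T\Delta_{a(t)},\qquad
\kR_{\mathrm{opt}}(T)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\kR(T).
\]
The function $f$ is fixed in this definition, and the algorithms may use full knowledge of it.

\paragraph{Related Works}
Multi-objective bandits were studied in~\cite{DN}, and with a user in the loop in~\cite{DG,RZN}. Recent analyses treat linear preferences~\cite{CSS} or concave Lipschitz ones~\cite{Shi}. Optimistic plug-in rules for nonlinear criteria appear in~\cite{CMZ,KPV}, with bounds in terms of a modulus of continuity. Such a modulus does not determine the difficulty of a given $f$, as Ex.~\ref{ex:ideal} shows.

In functional estimation, function-by-function characterizations are known for linear functionals~\cite{DL,PW}, and for symmetric or additive properties of discrete distributions~\cite{PV,VV}. For general smooth functionals, the known optimal rates are worst-case over a smoothness class~\cite{KZ,KL}. The closest results to ours show that plug-in estimates are optimal up to logarithms for particular distances: the $L_1$ distance~\cite{JHW}, Wasserstein distances~\cite{NR}, and metrics defined by H\"older classes~\cite{Liang}. Their proofs use the form of the distance. We know of no earlier comparison of this kind for arbitrary functions of a mean at every sample size.

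We borrow Le Cam's method with two priors~\cite{Tsy}, priors with matching moments~\cite{LNS,CL,WY}, Poissonization and the birthday bound. The bandit arguments follow the upper confidence principle~\cite{ACF} and the lower bound scheme of~\cite{ACFS}. The new part is the way many such pairs of priors are combined, in Lemmas~\ref{lem:moves} to~\ref{lem:remove}.

\section{Preference Resolution}

A \emph{prior} is a finitely supported probability measure $\pi$ on admissible distributions. Let $\pi^{(n)}$ be the law of $n$ independent outcomes of a single distribution drawn from $\pi$.

\begin{definition}\label{def:res}
The preference resolution $\eps(n)\in[0,\infty]$ is the supremum of all $\Delta\ge0$ for which there are $v\in\R$ and priors $\pi_0,\pi_1$ with
\[
f(\bmu)\le v\ \ \pi_0\text{-a.s.},\qquad f(\bmu)\ge v+\Delta\ \ \pi_1\text{-a.s.},\qquad \TV\big(\pi_0^{(n)},\pi_1^{(n)}\big)\le\tfrac14 .
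\]
\end{definition}

This is the largest difference in preference that can stay hidden after $n$ observations. Let $\hmu_n$ be the mean of $n$ observations. We compare $\eps(n)$ with
\[
\ropt(n)=\inf_{\hat f}\ \sup_{\text{admissible}}\E|\hat f-f(\bmu)|,\qquad
\rplug(n)=\sup_{\text{interior}}\E|f(\hmu_n)-f(\bmu)|,
\]
where $\hat f$ ranges over all estimators based on $n$ observations, possibly randomized. Under one of the two priors in Def.~\ref{def:res}, the test $\hat f\ge v+\Delta/2$ errs with probability at least $3/8$. Hence
\begin{equation}\label{eq:lecam}
\eps(n)\le6\,\ropt(n).
\end{equation}
Of these three quantities, $\rplug$ is the one that can usually be computed. In the following examples $\cX=\R^d$.

\begin{example}[Linear]
If $f(\bx)=\langle\bm\alpha,\bx\rangle$, then $\rplug(n)\asymp\|\bm\alpha\|_*/\sqrt n$, where $\|\cdot\|_*$ is the dual norm.
\end{example}

\begin{example}[Chebyshev]
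If $f(\bx)=\max_ix_i$, then $\rplug(n)\asymp\min\{1,\sqrt{\ln(2d)/n}\}$ for the $\ell_\infty$ norm, and $\rplug(n)\asymp1/\sqrt n$ for the $\ell_1$ norm.
\end{example}

\begin{example}[Ideal point]\label{ex:ideal}
Take the $\ell_1$ norm and $f(\bx)=-\|\bx-\bx^\circ\|_p$ with $1\le p\le2$. Let $k=\min\{d,n\}$. Then
\[
\rplug(n)\asymp k^{1/p-1/2}/\sqrt n .
\]
The upper bound interpolates between $\E\|\hmu_n-\bmu\|_1\le\sqrt{k/n}$ and $\E\|\hmu_n-\bmu\|_2\le1/\sqrt n$. The lower bound takes $\bmu=\bx^\circ$ and noise uniform on the first $k$ basis vectors and their negatives. All these functions have Lipschitz constant $1$, yet their errors differ by powers of $k$.
\end{example}

\section{Optimistic Sample Means}

Let $N_a(t)\ge1$ be the number of observations of action $a$ available before episode $t$, and let $\hmu_a(t)$ be their mean. Alg.~\ref{alg} shows these means to the user with an exploration bonus. With \emph{priced choices}, the bonus is a side payment. With \emph{plain choices}, it is added to every objective and the user only compares vectors. The two rules agree when $f(\bx+s)=f(\bx)+s$.

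\begin{algorithm}[t]
Given $\beta\ge0$, let $n=\lceil3T/N\rceil$. On each episode $t$:
\begin{enumerate}[nolistsep]
\item Compute $b_a(t)=\beta\,(1+n/N_a(t))$ for every action $a$.
\item The user selects an action $a(t)$ that maximizes
\[
f(\hmu_a(t))+b_a(t)\ \ \text{(priced choices)}\qquad\text{or}\qquad f\big(\hmu_a(t)+b_a(t)\big)\ \ \text{(plain choices)}.
\]
\item Play $a(t)$ and update its sample mean.
\end{enumerate}
\caption{Optimistic sample means}\label{alg}
\end{algorithm}

All our results rest on the next proposition. It turns the resolution, which is defined as an obstacle to every method, into a confidence bound for the sample mean.

\begin{proposition}\label{prop}
For all integers $n,m\ge1$, every interior distribution and every $u\ge0$, with probability at least $1-2e^{-u^2}$,
\[
|f(\hmu_m)-f(\bmu)|\le C\,\eps(n)\big(\ln^2(2n)+u\big)\Big(1+\frac nm\Big).
\]
\end{proposition}

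\begin{theorem}[Estimation]\label{thm:est}
For every dimension, norm, objective space and preference function, and every $n\ge1$,
\[
\rplug(n)\le C\ln^2(2n)\,\ropt(n).
\]
The factor is sharp. For every large $n$, there is a function $f$ on some $\cX=\R^d$ with the $\ell_1$ norm such that $\ropt(n)\le C$ and $\rplug(n)\ge c\ln^2n$.
\end{theorem}

\begin{theorem}[Regret]\label{thm:regret}
Let $n=\lceil3T/N\rceil$. Then $\kR_{\mathrm{opt}}(T)\ge T\eps(n)/48$. There is an absolute constant $C_0$ such that Alg.~\ref{alg} with priced choices and any $\beta\ge C_0\,\eps(n)\ln^2T$ has $\kR(T)\le11\beta T$ whenever all distributions are interior. In particular, for every $f$ on $\cX=\R^d$,
\[
\frac{c}{\ln^2T}\;T\,\rplug(n)\ \le\ \kR_{\mathrm{opt}}(T)\ \le\ C\ln^2T\cdot T\,\rplug(n).
\]
\end{theorem}

So if some algorithm that knows $f$ guarantees regret $R$, then Alg.~\ref{alg} guarantees $CR\ln^2T$ knowing only $R$. In Ex.~\ref{ex:ideal} with $d\ge T$, the minimax regret is $N^{1-1/p}T^{1/p}$ up to logarithms, so every exponent between $1/2$ and $1$ occurs.

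The values of $f$ may carry no meaning beyond their order. Call $f$ \emph{monotone} if it is nondecreasing in each coordinate, and define
\[
\rho_a=\inf\{s\ge0: f(\bmu_a+s)\ge f(\bmu_\star)\}.
\]
For a suboptimal action, this is the largest preference radius in the sense of~\cite{DG} when the optimal actions are estimated exactly. It depends only on the user's ranking, and it remains useful for discontinuous preferences such as those with constraints.

\begin{theorem}[Plain choices]\label{thm:plain}
Let $f$ be monotone and $\cX=\R^d$. Suppose that some algorithm that knows $f$ has $\E\sum_t\rho_{a(t)}\le R$ on every instance. Then on every instance, Alg.~\ref{alg} with plain choices and $\beta=96C_0(R/T)\ln^2T$ satisfies
\[
\sum_{t=1}^T\rho_{a(t)}\le CR\ln^2T\qquad\text{with probability at least }1-T^{-2}.
\]
\end{theorem}

Prop.~\ref{prop} also has consequences outside bandits. Let $\mathcal H$ be any bounded class of functions on a finite set $\Omega$, and let $D(P,Q)=\sup_{h\in\mathcal H}|\E_Ph-\E_Qh|$ be its integral probability metric. Let $\hat P_n$ be the empirical distribution. The following extends to all classes the phenomenon found by Liang~\cite{Liang} for H\"older classes, here with unrestricted $P$ and $Q$.

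\begin{corollary}\label{cor}
Let $E_n=\sup_P\E\,D(\hat P_n,P)$. The minimax mean absolute error for estimating $D(P,Q)$ from $n$ samples of each distribution lies between $cE_n/\ln^2(2n)$ and $2E_n$. The constant does not depend on $\Omega$ or $\mathcal H$.
\end{corollary}

\begin{remark}
The lower bounds use the freedom to choose the noise distribution. The Gaussian example of the introduction shows that they can fail when it is known. For $\cX\neq\R^d$, some margin is also needed, since $\ropt=0$ when $\cX$ is a single point. We prove that $\ln^2$ is sharp for estimation only, and we make no attempt to optimize constants.
\end{remark}

\section{Theoretical Analysis}

We first prove Prop.~\ref{prop}, and then derive the other statements from it. The sharpness claim of Theorem~\ref{thm:est} is proved in Section~\ref{sec:tight}. Standard inequalities are recalled in Appendix~\ref{app:tools}.

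\subsection{Proof of Prop.~\ref{prop}}

Fix $n$ and assume that $\eps=\eps(n)$ is finite. Set
\[
K=6\eps\sqrt n,\qquad\eta=\frac1{40n^2},\qquad L=\lceil2\ln(1/\eta)\rceil .
\]
Then $8\le L\le C\ln(2n)$. We often use that a distribution is admissible if its mean is in $\cX$ and its support has diameter at most $1$.

\begin{lemma}\label{lem:lip}
There is a $K$-Lipschitz function $g:\R^d\to\R$ with $f-\eps\le g\le f$ on $\cX$.
\end{lemma}

\begin{proof}
Let $\bx$ and $\by=\bx+h\bm u$ be in $\cX$, with $\|\bm u\|=1$ and $0\le h\le1/(6\sqrt n)$. Give the points $\bx\pm\bm u/2$ either the probabilities $1/2$ or the probabilities $1/2\pm h$. These two distributions have means $\bx$ and $\by$, and the Kullback--Leibler divergence of the second from the first is at most $4h^2$. By Pinsker's inequality, their $n$-fold products are within $h\sqrt{2n}\le1/4$ in total variation. Hence $|f(\bx)-f(\by)|\le\eps$.

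Subdividing a segment gives $|f(\bx)-f(\by)|\le\eps+K\|\bx-\by\|$ for all $\bx,\by\in\cX$. Take $g(\bx)=\inf_{\by\in\cX}\{f(\by)+K\|\bx-\by\|\}$.
\end{proof}

\begin{lemma}\label{lem:priors}
Suppose that $\TV(\pi_0^{(n)},\pi_1^{(n)})\le1/8$ and that $g(\bmu)$ has variance at most $\eps^2$ under both priors. Then $|\E_{\pi_0}g(\bmu)-\E_{\pi_1}g(\bmu)|\le10\eps$.
\end{lemma}

\begin{proof}
Call the two expectations $g_0\le g_1$. Condition $\pi_j$ on $|g(\bmu)-g_j|\le4\eps$. By Chebyshev's inequality, this moves each prior by at most $1/16$ in total variation. Under the conditioned priors, $f(\bmu)\le g_0+5\eps$ and $f(\bmu)\ge g_1-4\eps$ respectively. Def.~\ref{def:res} gives $g_1-g_0-9\eps\le\eps$.
\end{proof}

Now fix an interior distribution, with mean $\bmu$ and noise $\bxi=\bz-\bmu$. Our goal is the bias bound
\begin{equation}\label{eq:bias}
|\E g(\hmu_m)-g(\bmu)|\le C\eps L^2(1+n/m).
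\end{equation}
We may assume that $\bxi$ takes finitely many values. Indeed, we can replace it by its conditional expectation given a fine finite partition of the unit ball, and pass to the limit because $g$ is Lipschitz.

From here on, a \emph{measure} is a finitely supported signed measure on $\R\setminus\{0\}$. We write $\lambda^+$ and $\lambda^-$ for its positive and negative parts, and define its \emph{weight} as
\[
W(\lambda)=\int(|s|+ns^2)\,d|\lambda|(s).
\]
For $\nu\ge0$, let $(s_i)$ be a Poisson process with intensity $\nu$, let $\bxi_i$ be independent copies of $\bxi$, and put
\[
\bY_\nu=\sum_is_i\bxi_i,\qquad\Phi(\nu)=\E\,g(\bmu+\bY_\nu).
\]
Adding intensities corresponds to adding independent vectors. We have $\Phi(0)=g(\bmu)$, while $\Phi(m\delta_{1/m})$ is a Poisson version of $\E g(\hmu_m)$. We travel from one to the other by steps of three kinds.

\begin{definition}[Moves]
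A measure $\lambda$ is a \emph{move} if it is of one of the following types.
\begin{enumerate}[label=(\Alph*),nolistsep]
\item Balanced: $\int s^kd\lambda=0$ for $k=1,\dots,L$, and $\lambda$ is supported on $\{h\le|s|\le100Lh\}$ for some $h\ge\eta$.
\item Fine: $\lambda$ is supported on $\{|s|\le2\eta\}$.
\item Coarse: $\lambda$ is supported on $\{|s|\ge1/2\}$.
\end{enumerate}
A measure $\tau\ge0$ is \emph{tame} if $\int|s|\,d\tau\le5/4$ and $\int s^2d\tau\le2/\sqrt n$.
\end{definition}

Scalar multiples of moves are moves. The next two lemmas say that moves barely change $\Phi$, and that they generate every measure at logarithmic cost.

\begin{lemma}\label{lem:moves}
Let $(\lambda_j)$ be finitely many moves with $\sum_jW(\lambda_j)\le1/8$, and let $\tau$ be tame. Then
\[
\Big|\Phi\Big(\tau+\sum_j\lambda_j^+\Big)-\Phi\Big(\tau+\sum_j\lambda_j^-\Big)\Big|\le C\eps\Big(1+L\sum_jW(\lambda_j)\Big).
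\]
\end{lemma}

\begin{lemma}\label{lem:decomp}
Every measure $\nu$ is a finite sum of moves $\lambda_j$ with $\sum_jW(\lambda_j)\le10L\,W(\nu)$.
\end{lemma}

Lemma~\ref{lem:decomp} is proved in Appendix~\ref{app:decomp}. We now prove Lemma~\ref{lem:moves}.

For each nonzero $\lambda_j$, let $t_j$ be the total mass of $|\lambda_j|$ and create a Poisson$(t_j)$ number of \emph{slots}. Each such slot $i$ receives an independent mark $s_i\sim|\lambda_j|/t_j$ and an independent copy $\bxi_i$ of the noise. Let $\alpha_i^\pm=s_i$ if $s_i$ is in the support of $\lambda_j^\pm$, and $\alpha_i^\pm=0$ otherwise. With $\by=\bmu+\bY_\tau$ independent of the slots, we must bound the expectation of
\begin{equation}\label{eq:diff}
g\Big(\by+\sum_i\alpha_i^+\bxi_i\Big)-g\Big(\by+\sum_i\alpha_i^-\bxi_i\Big).
\end{equation}
The sum $S=\sum_i|s_i|$ has mean at most $1/8$ and variance at most $1/(8n)$. When $S>1/4$ we have $S\le16(S-\E S)^2$. Therefore
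\begin{equation}\label{eq:exc}
K\,\E\big[S\,\mathbf 1\{S>1/4\}\big]\le12\eps .
\end{equation}
Since $\tau$ is tame, Chebyshev's inequality gives $\Pr[\|\bY_\tau\|>3/2]\le32/\sqrt n$. This event contributes at most $(32/\sqrt n)K\,\E S\le24\eps$. Outside it, $B(\by,1/2)\subseteq B(\bmu,2)\subseteq\cX$. We fix such a $\by$.

Given the numbers of slots, we split the slots into groups, and switch the groups from $\alpha^+$ to $\alpha^-$ one at a time. This writes~\eqref{eq:diff} as a sum over groups $G$ of
\[
D_G=g\Big(\by'+\sum_{i\in G}\alpha_i^+\bxi_i\Big)-g\Big(\by'+\sum_{i\in G}\alpha_i^-\bxi_i\Big),
\]
where $\by'$ is $\by$ plus the current contribution of the other groups. Given the numbers of slots, $\by'$ is independent of the variables in $G$. Also $\|\by'-\by\|\le S$ and $|D_G|\le K\sum_{i\in G}|s_i|$. By~\eqref{eq:exc}, we may discard for each group an event contained in $\{S>1/4\}$, at a total cost of $12\eps$. In particular we may assume $\|\by'-\by\|\le1/4$, so that $B(\by',1/4)\subseteq\cX$.

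\subsubsection{Bounding (A)}

To a slot $i$ of a balanced move $\lambda_j$, assign the number
\[
w_i=10^6L\,\E[|s_i|+ns_i^2]=10^6L\,W(\lambda_j)/t_j .
\]
Then $\E\sum_iw_i\le10^6L\sum_jW(\lambda_j)$. Since $w_i\ge10^6L(h+nh^2)$ and $|s_i|\le100Lh$, we always have
\begin{equation}\label{eq:w}
|s_i|\le w_i/4,\qquad4ns_i^2/w_i\le L/8,\qquad w_i\ge8\eta .
\end{equation}
A slot with $w_i>1$ forms its own group. It contributes at most $K\E|s_i|\le6\eps(1+n\E s_i^2)\le12\eps w_i$. Pack the other slots into at most $1+2\sum_iw_i$ groups, each with $\sum_{i\in G}w_i\le1$. We claim that each of these groups contributes at most $10\eps$.

Condition on $\by'$ and $(\bxi_i)_{i\in G}$. For $\alpha=\alpha^+$ or $\alpha=\alpha^-$, consider the outcome that equals
\[
\by'\pm\bxi_i/2\quad\text{with probability }w_i/2\pm\alpha_i,\qquad i\in G,
\]
and equals $\by'$ otherwise. Its mean is $\by'+\sum_{G}\alpha_i\bxi_i\in B(\by',1/4)$, so its distribution is admissible. The random marks thus define two priors. By Fact~\ref{fact:conc}, under each of them $g$ of the mean has variance at most $K^2\sum_G\E s_i^2\le\eps^2$.

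To bound the total variation, reveal the slot and the sign of each of the $n$ observations. The sequence of slots has the same law under both priors. Given this sequence, the strings of signs of different slots are independent. If slot $i$ is drawn $k$ times, its string $\sigma\in\{\pm1\}^k$ has density
\[
\E\prod_{l=1}^k(1+b\sigma_l)=\sum_{I\subseteq\{1,\dots,k\}}\E\big[b^{|I|}\big]\prod_{l\in I}\sigma_l,\qquad b=2\alpha_i/w_i,
\]
with respect to the uniform law. As the move is balanced, the terms with $|I|\le L$ agree for the two priors. Let $\bar b$ be the largest possible value of $2|s_i|/w_i$. By Cauchy--Schwarz and Parseval, the two laws of $\sigma$ are within $\big(\sum_{p>L}\binom kp\bar b^{2p}\big)^{1/2}$ in total variation.

The count $k$ is binomial, so $\E\binom kp\le(nw_i)^p/p!$. By~\eqref{eq:w}, $nw_i\bar b^2\le L/8$. The expected distance for slot $i$ is therefore at most
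\[
\Big(\sum_{p>L}\frac{(L/8)^p}{p!}\Big)^{1/2}\le\Big(\sum_{p>L}e^{-p}\Big)^{1/2}\le e^{-L/2}\le\eta\le\frac{w_i}8 .
\]
The sum over $G$ is at most $1/8$, and Lemma~\ref{lem:priors} proves the claim. Altogether, the balanced moves contribute at most $C\eps(1+L\sum_jW(\lambda_j))$.

\subsubsection{Bounding (B)}

All slots of fine moves form one group $G$. Condition on $\by'$ and on the marks in $G$. We may assume $\sum_G|s_i|\le1/4$, so that $\sum_Gs_i^2\le\eta/2$.

Fix $\alpha=\alpha^+$ or $\alpha=\alpha^-$. Consider the outcome that equals $\by'+\operatorname{sign}(\alpha_i)\bxi_i/2$ with probability $2|\alpha_i|$, and equals $\by'$ otherwise. Its distribution is admissible with mean $\by'+\sum_G\alpha_i\bxi_i$, and the random vectors $\bxi_i$ make it a prior. By Fact~\ref{fact:conc}, $g$ of the mean has variance at most $2K^2\sum_G\alpha_i^2\le36n\eta\,\eps^2\le\eps^2$.

As a second prior, take the single distribution in which a fresh copy of $\bxi$ is used at every draw. Its mean is $\by'$. The two samples can be coupled to agree unless a slot is drawn twice, which has probability at most $\binom n2\sum_G4\alpha_i^2\le n^2\eta\le1/8$. Lemma~\ref{lem:priors} gives
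\[
\Big|\E\,g\Big(\by'+\sum_G\alpha_i\bxi_i\Big)-g(\by')\Big|\le10\eps .
\]
So this group contributes at most $20\eps$.

\subsubsection{Bounding (C)}

All slots of coarse moves form one group. If it is not empty then $S\ge1/2$, so its contribution is already counted in~\eqref{eq:exc}. This completes the proof of Lemma~\ref{lem:moves}.

\subsubsection{Combining the moves}

If $\nu=\sum_j\lambda_j$, Lemma~\ref{lem:moves} lets us add $\nu$ only when the extra noise $\sum_j\lambda_j^-$ is already present. That noise may be heavier than $\nu$, and it cannot be subtracted because $\Phi$ is not linear. However, it is not consumed. We can therefore use a small fraction of it many times, and supply that fraction recursively.

\begin{lemma}\label{lem:remove}
Let $m\ge\sqrt n$ and $0\le\tau\le m\delta_{1/m}$. If $\nu\ge0$ and $W(\nu)\le1/8$, then $|\Phi(\tau+\nu)-\Phi(\tau)|\le C\eps L^2$.
\end{lemma}

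\begin{proof}
Let $q=20L$ and $\nu_0=\nu$. Given $\nu_k$, use Lemma~\ref{lem:decomp} to write $\nu_k/q=\sum_j\lambda_j$ with $\sum_jW(\lambda_j)\le W(\nu_k)/2$. Put $\nu_{k+1}=\sum_j\lambda_j^-$. Then
\[
\sum_j\lambda_j^+=\nu_{k+1}+\nu_k/q,\qquad W(\nu_{k+1})\le W(\nu_k)/2 .
\]
The measures $\nu_0,\dots,\nu_L$ have total weight at most $1/4$. So every nonnegative measure below $\tau+\sum_{k\le L}\nu_k$ is tame.

Starting from $\tau$, add $\nu_L,\nu_{L-1},\dots,\nu_0$ in this order. Then remove $\nu_1,\dots,\nu_L$ in this order. We end at $\tau+\nu$. Adding or removing $\nu_L$ changes $\Phi$ by at most $KW(\nu_L)\le\eps$. For $k<L$, the measure $\nu_{k+1}$ is present whenever $\nu_k$ is added or removed. We perform that operation in $q$ equal parts and apply Lemma~\ref{lem:moves} to each, so $\Phi$ changes by at most $Cq\eps(1+L2^{-k})$. The sum over $k<L$ is at most $C\eps L^2$.
\end{proof}

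We can now prove~\eqref{eq:bias}. If $m<\sqrt n$, then $|g(\hmu_m)-g(\bmu)|\le K\le6\eps n/m$. Otherwise, note that $W(m\delta_{1/m})=1+n/m$. Cut this measure into $\lceil8(1+n/m)\rceil$ equal parts and add them one by one with Lemma~\ref{lem:remove}. This gives
\[
|\Phi(m\delta_{1/m})-g(\bmu)|\le C\eps L^2(1+n/m).
\]
A Poisson$(m)$ variable differs from $m$ by at most $\sqrt m$ on average. Hence $|\Phi(m\delta_{1/m})-\E g(\hmu_m)|\le K/\sqrt m\le3\eps(1+n/m)$, and~\eqref{eq:bias} follows.

Finally, changing one observation changes $g(\hmu_m)$ by at most $2K/m$. By Fact~\ref{fact:conc}, with probability at least $1-2e^{-u^2}$,
\[
|g(\hmu_m)-\E g(\hmu_m)|\le uK\sqrt{2/m}\le5u\eps(1+n/m).
\]
Both $\bmu$ and $\hmu_m$ lie in $\cX$, where $|f-g|\le\eps$. This proves Prop.~\ref{prop}. \qed

\subsection{Proof of Theorem~\ref{thm:est} and Corollary~\ref{cor}}

Integrating Prop.~\ref{prop} over $u$ gives, for interior distributions,
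\begin{equation}\label{eq:mean}
\E|f(\hmu_m)-f(\bmu)|\le C\eps(n)\ln^2(2n)(1+n/m).
\end{equation}
Taking $m=n$ and using~\eqref{eq:lecam} proves the inequality in Theorem~\ref{thm:est}.

In the corollary, the upper bound holds for $D(\hat P_n,\hat Q_n)$ by the triangle inequality. For the lower bound, work in the space of zero-sum vectors of $\R^\Omega$ with the $\ell_1$ norm. Let $\cX=B(\bm 0,2)$ and $f(\bx)=\sup_{h\in\mathcal H}|\langle h,\bx\rangle|$.

An admissible outcome has $\|\bz\|_1\le3$, so its positive and negative parts $\bz^\pm$ have the same mass, at most $3/2$. Complete $\frac23\bz^+$ and $\frac23\bz^-$ to probability vectors by putting the missing mass on one fixed point of $\Omega$. Draws from these two vectors have unconditional laws $P$ and $Q$ with $P-Q=\frac23\bmu$. So $2n$ outcomes simulate $n$ independent samples of each law, and $\ropt(2n)$ is at most $3/2$ times the minimax error for $D$.

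On the other hand, for any $P$ and $X\sim P$, the outcome $(\delta_X-P)/2$ has an interior distribution with mean $\bm0$, and $f(\hmu_n)=D(\hat P_n,P)/2$. By~\eqref{eq:mean} and~\eqref{eq:lecam}, $E_n\le C\ln^2(2n)\,\ropt(2n)$. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}

\paragraph{Lower bound}
Take $\Delta,\pi_0,\pi_1$ as in Def.~\ref{def:res}, and fix an algorithm. Let $M_a$ be the number of plays of action $a$. Under $\Pr_0$, draw the distributions of all actions independently from $\pi_0$. Choose an action $a$ with $\E_0M_a\le T/N$, and let $k=\lfloor3T/(2N)\rfloor$. Markov's inequality gives $\Pr_0[M_a\le k]\ge1/3$.

Under $\Pr_1$, draw the distribution of $a$ from $\pi_1$ instead. The event $\{M_a\le k\}$ depends on the outcomes of $a$ only through the first $k+1\le n$ of them. Hence $\Pr_1[M_a\le k]\ge1/3-1/4=1/12$. On this event the other actions are played at least $T/4$ times, each time at a loss of at least $\Delta$. So some instance has regret at least $T\Delta/48$.

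\paragraph{Upper bound}
Let $\hmu_{a,m}$ be the mean of the first $m$ outcomes of action $a$, and let
\[
Z=\max_{a\in\cA,\ m\le T}\frac{|f(\hmu_{a,m})-f(\bmu_a)|}{1+n/m}.
\]
By Prop.~\ref{prop} and a union bound, $\Pr[Z>C\eps(n)(\ln^2(2n)+u)]\le2T^2e^{-u^2}$. Since $n\le2T$, a large enough $C_0$ ensures
\begin{equation}\label{eq:Z}
\Pr[Z>\beta/2]\le T^{-2},\qquad\E(Z-\beta)_+\le\beta/(6T).
\end{equation}
Consider the last episode $t$ on which $a$ is played. Then $N_a(t)=M_a$ and $f(\hmu_a(t))+b_a(t)\ge f(\hmu_\star(t))+b_\star(t)$. Therefore
\[
\Delta_a\le(Z+\beta)(1+n/M_a)+(1+n)(Z-\beta)_+ .
\]
Multiply by $M_a$ and sum over the played actions. As $nN\le4T$, we get
\[
\sum_aM_a\Delta_a\le10\beta T+6T^2(Z-\beta)_+ .
\]
By~\eqref{eq:Z}, the expectation is at most $11\beta T$. When $\cX=\R^d$ we have $\ropt\le\rplug$, so the last claim of the theorem follows from~\eqref{eq:lecam} and~\eqref{eq:mean}. \qed

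\subsection{Proof of Theorem~\ref{thm:plain}}

Fix an instance and let $v=f(\bmu_\star)$. If $f\ge v$ everywhere, all radii vanish. Otherwise, consider Luenberger's benefit function~\cite{Lue}
\[
f_v(\bx)=\sup\{s\in\R:f(\bx-s)\ge v\}.
\]
By monotonicity it is finite and $1$-Lipschitz for $\ell_\infty$. It also satisfies
\[
f_v(\bx+s)=f_v(\bx)+s,\qquad f_v(\bx)>0\ \Rightarrow\ f(\bx)\ge v\ \Rightarrow\ f_v(\bx)\ge0,
\]
and $\rho_a=\max\{0,-f_v(\bmu_a)\}$. Let $\eps_v(n)$ be the resolution of $f_v$. It is positive by Lemma~\ref{lem:lip}, since $f_v$ is not constant.

We first show that $\eps_v(n)\le96R/T$. Take two priors with gap $\Delta>0$ for $f_v$. Translate all outcomes along the diagonal so that $f_v(\bmu)\le-\Delta/2$ under $\pi_0$ and $f_v(\bmu)\ge\Delta/2$ under $\pi_1$. In the instances drawn under $\Pr_1$ in the previous proof, one action has preference at least $v$, so all the others have radius at least $\Delta/2$. That proof then gives $R\ge T\Delta/96$.

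Hence $\beta\ge C_0\,\eps_v(n)\ln^2T>0$, and~\eqref{eq:Z} holds when $Z$ is defined from $f_v$. Assume $Z\le\beta/2$ and write $\bth_a=\hmu_a(t)+b_a(t)$. Since $f_v(\bmu_\star)\ge0$, we have $f_v(\bth_\star)>0$. The chosen action $a$ therefore has $f(\bth_a)\ge f(\bth_\star)\ge v$, so $f_v(\bth_a)\ge0$. This gives $\rho_a\le2\beta(1+n/N_a(t))$. Applying this at the last play of each action and summing yields $\sum_t\rho_{a(t)}\le10\beta T$. \qed

\section{Tightness}\label{sec:tight}

We prove the second part of Theorem~\ref{thm:est}. Let $n$ be large, and set $k=\lfloor n/3\rfloor$, $J=\lfloor\frac14\log_2n\rfloor$, $d=2^J$ and $\omega_j=\sqrt{k2^j}$. On $\R^d$ with the $\ell_1$ norm, define
\[
f(\bx)=\sum_{i=1}^d\sum_{j=1}^Jj2^{-j}\cos(\omega_jx_i).
\]

\paragraph{The sample mean}
Let $\bmu=\bm0$, and let the noise be uniform on the basis vectors and their negatives. Then
\[
\E\cos(\omega_j\hat\mu_{n,i})=\Big(1-\frac{1-\cos(\omega_j/n)}d\Big)^n\le e^{-2^j/(12d)}\le1-\frac{2^j}{24d}.
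\]
So $\rplug(n)\ge f(\bm0)-\E f(\hmu_n)\ge J^2/48$.

\paragraph{A better estimator}
Use three disjoint samples of size $k$. Let $\by$ be the mean of the first one, and let $\bm u=\bmu-\by$. Let $V_i=\E[(z_i-y_i)^2\mid\by]$, and let $\hat V_i$ be its empirical version on the second sample. Since $\|\bz-\by\|_1\le2$, we have $\sum_i\hat V_i\le4$. By Hoeffding's inequality, with probability at least $1-1/n$,
\begin{equation}\label{eq:good}
|u_i|\le n^{-2/5}\quad\text{and}\quad|\hat V_i-V_i|\le1/d\qquad\text{for all }i.
\end{equation}
Keep the pair $(i,j)$ if $2^j\hat V_i\le j/4$. From the third sample $\bz_1,\dots,\bz_k$, form
\[
\phi_{ij}=\prod_{t=1}^k\Big(1+\frac{\mathrm i\,\omega_j(z_{t,i}-y_i)}k\Big),\qquad
\hat f=\operatorname{Re}\sum_{(i,j)\text{ kept}}j2^{-j}e^{\mathrm i\omega_jy_i}\phi_{ij},
\]
where $\mathrm i^2=-1$. Clip $\hat f$ to $[-2d,2d]$, which contains the range of $f$. The failure of~\eqref{eq:good} then costs at most $4d/n$. Condition on the first two samples and assume~\eqref{eq:good}. We bound three sources of error, using $|A^k-A'^k|\le k|A-A'|\max\{1,|A|,|A'|\}^k$ for the last two.

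\emph{Dropped terms.} If $j_0$ is the first index dropped for coordinate $i$, then $\sum_{j\ge j_0}j2^{-j}\le4j_02^{-j_0}\le16\hat V_i$. The dropped terms total at most $64$.

\emph{Bias.} We have $\E\phi_{ij}=(1+\mathrm i\omega_ju_i/k)^k$. Since $2^ju_i^2\le1$, this is within $2^ju_i^2$ of $e^{\mathrm i\omega_ju_i}$. The total bias is at most $dJ^2n^{-4/5}\le C$.

\emph{Variance.} Let $\Gamma$ be the covariance matrix of the noise, so that $\sum_{i,l}|\Gamma_{il}|\le\E\|\bxi\|_1^2\le1$. For kept pairs $(i,j)$ and $(l,j)$, independence of the $k$ factors gives $\E[\phi_{ij}\overline{\phi_{lj}}]=A^k$ and $\E\phi_{ij}\,\E\overline{\phi_{lj}}=A'^k$ with $A-A'=2^j\Gamma_{il}/k$. By Cauchy--Schwarz,
\[
|A|,|A'|\le1+2^j\max\{V_i,V_l\}/k\le1+(j/4+1)/k .
\]
The covariance is thus at most $2^je^{j/4+1}|\Gamma_{il}|$ in modulus. So the standard deviation of $\hat f$ before clipping is at most $\sum_jj2^{-j/2}e^{j/8+1/2}\le C$.

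Hence $\ropt(n)\le C$. \qed

\section{Conclusion}

When the noise is known only to be bounded in some norm, sample means are good enough for every preference function on $\R^d$. The largest possible gain from tailoring an estimator to the preference is of order exactly $\ln^2n$. As a result, the minimax regret of each preference function can be read from its plug-in error, and a user who only picks among displayed options achieves it up to $\ln^2T$. Two questions remain open: the exact logarithmic factor for the regret, and the price of not knowing the tuning number $\beta$.

\appendix

\section{Technical Tools}\label{app:tools}

\begin{fact}[Efron--Stein and bounded differences~\cite{BLM}]\label{fact:conc}
Let $F$ be a square-integrable function of $m$ independent variables. Let $F^{(i)}$ be its value when the $i$-th variable is replaced by an independent copy. Then $\Var F\le\frac12\sum_i\E(F-F^{(i)})^2$. If changing any one variable changes $F$ by at most $b$, then $\Pr[|F-\E F|>ub\sqrt{m/2}]\le2e^{-u^2}$.
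\end{fact}

\begin{fact}[Extrapolation]\label{fact:lagrange}
Let $\kappa\in[2,4]$, and let $z$ range over $1,3,\dots,2L-1$. There are real numbers $c_z$ with $\sum_z50z|c_z|\le1/2$ such that
\[
1-\kappa^{2p}=\sum_zc_z\big((50z)^{2p}-\kappa^{2p}\big),\qquad p=0,\dots,L.
\]
\end{fact}

\begin{proof}
Interpolate the polynomial $x\mapsto x^p-\kappa^{2p}$ at the $L+1$ nodes $\kappa^2$ and $(50z)^2$, and evaluate at $x=1$. Lagrange's formula gives the identity with
\[
c_z=\frac{1-\kappa^2}{(50z)^2-\kappa^2}\prod_{z'\ne z}\frac{1-(50z')^{-2}}{1-(z/z')^2}.
\]
Differentiating $\cos(\pi x/2)=\prod_{z'\text{ odd}}(1-(x/z')^2)$ at $x=z$ shows that the product of $|1-(z/z')^2|$ over all positive odd $z'\ne z$ is $\pi z/4$. The factors with $z'>2L-1$ are less than $1$, so the finite product is at least $\pi z/4$. Hence
\[
|c_z|\le\frac{15}{2484z^2}\cdot\frac4{\pi z}\le\frac1{125z^3},\qquad\sum_z50z|c_z|\le\frac25\cdot\frac{\pi^2}8<\frac12 .\qedhere
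\]
\end{proof}

\section{Proof of Lemma~\ref{lem:decomp}}\label{app:decomp}

Say that a measure \emph{costs at most $x$} if it is a finite sum of moves with total weight at most $x$. Costs add under sums and scale under scalar multiples. So it suffices to treat $\nu=\delta_{\pm s}$ with $s>0$. We split it into an odd and an even part:
\[
\delta_{\pm s}=\pm s\,\gamma_1(s)+s^2\gamma_2(s),\qquad
\gamma_1(s)=\frac{\delta_s-\delta_{-s}}{2s},\qquad\gamma_2(s)=\frac{\delta_s+\delta_{-s}}{2s^2}.
\]
The weights of $\gamma_1(s)$ and $\gamma_2(s)$ are $W_1(s)=1+ns$ and $W_2(s)=1/s+n$. Both satisfy $W_j(\theta s)\le\theta W_j(s)$ for $\theta\ge1$. For $k\ge1$, the $k$-th moment of $\gamma_j(s)$ is $s^{k-j}$ if $k-j$ is even, and $0$ otherwise.

Any two points $s'$ and $s''\ge2s'$ are joined by a \emph{chain} $s',2s',\dots,2^ls',s''$ whose last ratio lies in $[2,4]$. The chain has at most $\log_2(s''/s')$ steps, and the starting points of these steps sum to at most $s''$.

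\paragraph{Claim} For $j\in\{1,2\}$, $s\ge\eta$ and $\kappa\in[2,4]$, the measure $\gamma_j(s)-\gamma_j(\kappa s)$ costs at most $12W_j(s)$.

If $s\ge1/2$, this measure is a coarse move of weight at most $5W_j(s)$. We proceed by downward induction over dyadic ranges of $s$, so we may assume the claim at all starting points that are at least $2s$. By Fact~\ref{fact:lagrange},
\[
\lambda=\gamma_j(s)-\gamma_j(\kappa s)-\sum_zc_z\big(\gamma_j(50zs)-\gamma_j(\kappa s)\big)
\]
has vanishing moments of orders $1,\dots,L$. So it is a balanced move with $h=s$. Its weight is at most $\big(5+\sum_z|c_z|(50z+4)\big)W_j(s)\le6W_j(s)$.

Apply the induction hypothesis along a chain from $\kappa s$ to $50zs$. It shows that $\gamma_j(50zs)-\gamma_j(\kappa s)$ costs at most $12\cdot50z\,W_j(s)$. The total cost of $\gamma_j(s)-\gamma_j(\kappa s)$ is thus at most $\big(6+12\sum_z50z|c_z|\big)W_j(s)\le12W_j(s)$. This proves the claim.

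\medskip
If $s\le2\eta$ or $s\ge1/2$, then $\delta_{\pm s}$ is itself a move. Otherwise we carry the even part up and the odd part down.
\begin{itemize}[nolistsep]
\item Use a chain from $s$ to $1$. The measure $\gamma_2(1)$ is a coarse move and $W_2$ is decreasing, so $\gamma_2(s)$ costs at most $(12\log_2(1/s)+1)W_2(s)$.
\item Use a chain from $\eta$ to $s$. The measure $\gamma_1(\eta)$ is a fine move and $W_1$ is increasing, so $\gamma_1(s)$ costs at most $(12\log_2(s/\eta)+1)W_1(s)$.
\end{itemize}
Since $sW_1(s)=s^2W_2(s)=W(\delta_{\pm s})$, the measure $\delta_{\pm s}$ costs at most
\[
\big(12\log_2(1/\eta)+2\big)W(\delta_{\pm s})\le10L\,W(\delta_{\pm s}).
\]
This proves the lemma. \qed

\end{document}
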